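\documentclass[12pt,draftclsnofoot,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\allowdisplaybreaks

\begin{document}
\title{The Exact Dimension-Free Price of Making\\ the Optimal Control Method Explicit}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The optimal control method minimizes a function along the trajectory with the least accumulated objective value plus control energy. Its update involves gradients at future iterates, so it must be replaced by an explicit rule. We determine exactly how much this replacement costs for smooth convex functions in high dimension. Let $\kappa$ be the smoothness constant relative to the control weight matrix. For every $\kappa>0$, we give a formula for the best competitive ratio of a deterministic explicit method against the infinite-horizon optimal cost. The ratio is about $2.25$ at $\kappa=1$ and grows like $\sqrt{3\kappa}$. A new accelerated algorithm, which uses one gradient per step, comes arbitrarily close to it. A matching lower bound holds even for methods that use Hessian matrices and know the minimum value. No strong convexity is assumed, so the Hessian matrix may be singular everywhere.
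\end{abstract}

\section{Introduction}

An optimization algorithm is expected to lower the objective quickly and to avoid violent moves. Optimal control combines the two wishes in one number, the sum of the objective values and of the squared steps along the trajectory. Zhang and Wang \cite{zw} proposed to solve an optimization problem by solving this optimal control problem (OCP). Casgrain and Kratsios \cite{ck} studied the same cost under the name of regret, and showed that its minimizing trajectory converges at the rate $O(1/k^2)$ on smooth strictly convex functions. However, each optimal step is a sum of gradients at points not yet visited. Explicit substitutes were therefore derived in \cite{zw,wxgz}, and their local convergence rates were analyzed. Those results do not say how much of the optimality survives, or how much could survive in any explicit method.

Several neighbouring theories stop short of this question. Nesterov's method \cite{nes} has the best order of convergence on smooth convex functions, and the optimized gradient method \cite{dt,kf} has the best constant \cite{drori}. These results concern the final error on the worst function, and they make no comparison with the best trajectory for the function at hand. Accelerated flows are stationary points of an action \cite{wwj}, but in general they do not minimize it \cite{zod,mw}. The minimum-time benchmark of \cite{mkk} is specific to each instance, but it is not a runnable method. Online optimization with switching costs does compare a method with the optimal trajectory, in the harder setting where the objective changes at every step. For $\mu$-strongly convex objectives, the optimal ratio there is $\frac12(1+\sqrt{1+4/\mu})$ under full information \cite{glsw}, and the ratio $4(\kappa+5)(1+4/\mu)$ is available with several gradients per step \cite{sv}. Both bounds blow up when the Hessian matrix becomes singular, which is the case that motivated \cite{zw}.

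In this paper we answer the question for smooth convex functions. Let $\kappa$ be the smoothness constant relative to the control weight. We prove that the best competitive ratio that a deterministic explicit method can guarantee in all dimensions is
\begin{align}
\rho(\kappa)=\min_{2\le r\le3}\sqrt{U(r)},\qquad
U(r)=\frac{2\kappa\, r^3(r+2)K^2(K+3)}{(r-1)^2\,[(3r+2)K+8r+4]^2},\label{rho}
\end{align}
where $K=2r+1+2(r-1)/\kappa$. The upper bound comes from a new accelerated algorithm. It borrows the coupling step and the one-step inequality of the optimized gradient method \cite{kf}, and it weights past gradients by a kernel found through spectral factorization. That tool is classical in $H_\infty$ control \cite{francis}, and the use of robust control to study algorithms follows \cite{lrp}. The lower bound uses a resisting oracle \cite{ny} and a smoothed maximum of affine functions \cite{gn,drori}. Its new ingredient is an adversary with its own clock, which runs faster when the method spends more control energy. A Hamilton--Jacobi inequality shows that no choice of speed lets the method beat \eqref{rho}.

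Section II formulates the problem and prepares the factorization. Section III presents the algorithm and bounds its cost. Section IV proves the lower bound, and Section V concludes.

\section{Measure explicit methods by the optimal control cost}

Let $R$ be a positive definite matrix and let $\kappa>0$. Denote by $\mathcal F_\kappa$ the class of differentiable convex functions $f:\mathbb R^d\to\mathbb R$, in any dimension $d$, such that $f_*=\inf f$ is finite and $\frac\kappa2x^\top Rx-f(x)$ is convex. For twice differentiable $f$, the two convexity conditions mean $0\preceq\nabla^2f\preceq\kappa R$. The OCP of \cite{zw}, normalized as in \cite{wxgz}, is
\begin{align}
&\min_u\ J_N=\sum_{k=0}^{N+1}[f(x_k)-f_*]+\frac12\sum_{k=0}^Nu_k^\top Ru_k,\label{ocp}\\
&\text{subject to } x_{k+1}=x_k+u_k.\label{sys}
\end{align}
Subtracting $f_*$ does not alter the optimal control, and it allows $N=\infty$. Write $J_N^*$ for the optimal cost. For finite $N$, the optimal control obeys the implicit law $u_k=-R^{-1}\sum_{i=k+1}^{N+1}\nabla f(x_i)$.

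\begin{definition}
An \emph{explicit method} is a deterministic rule that selects $u_k$ from the restrictions of $f$ to arbitrarily small neighbourhoods of $x_0,\dots,x_k$. It may know $d$, $R$, $\kappa$ and $f_*$. The method is \emph{$\varrho$-competitive} if there is a constant $c$ such that its trajectory satisfies
\begin{align}
J_\infty\le\varrho J^*_\infty+c\,[f(x_0)-f_*]\label{comp}
\end{align}
for all $d$, all $f\in\mathcal F_\kappa$ and all $x_0$. The \emph{optimal competitive ratio} is the infimum of such $\varrho$ over all explicit methods.
\end{definition}

\begin{remark}
An additive term is customary in competitive analysis. Here it is a fixed multiple of the cost of the initial state, which no control can affect. Bounds without this term are given in Theorem~\ref{thm3}.
\end{remark}

\begin{remark}
Linear convergence does not imply \eqref{comp}. Take $R=1$, $f(x)=hx^2/2$, $x_0=1$ and let $h\to0$. The Riccati equation gives $J_\infty^*\sim\sqrt h/2$. The recursion of \cite[Theorem~1]{zw} with horizon parameter $N$ reads $x_{k+1}=(1+h)^{-N-1}x_k$, and its cost tends to $1/(4N+4)$. Hence it is not competitive for any fixed $N$. Gradient descent with a constant step size fails in the same way.
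\end{remark}

After an affine change of variables and a shift of $f$, we may assume $R=I$, $x_0=0$ and $f_*=0$, and we do so from now on. Then $\nabla f$ is $\kappa$-Lipschitz, and by \cite[Theorem~2.1.5]{nesbook},
\begin{align}
f(x)\ge f(y)+\ip{\nabla f(y)}{x-y}+\frac1{2\kappa}|\nabla f(x)-\nabla f(y)|^2.\label{coco}
\end{align}

One quadratic polynomial governs both the algorithm and the lower bound. For $r\in[2,3]$ and $K$ as in \eqref{rho}, put
\begin{gather*}
A=\frac1{r-1},\quad\alpha=rA=1+A,\quad M=rK+4r+2,\quad T=(3r+2)K+8r+4,\\
C=\frac{K(K+3)}M,\quad b=\frac{rC}2,\quad e=\frac1{\kappa M}=\frac{A(K-2r-1)}{2M},\\
a_1=2eK,\qquad a_2=(r+1)e\,[(r-2)K+4r-4].
\end{gather*}
All these numbers are positive. Define
\begin{align}
Q(\lambda)=(\lambda-1)(\lambda+1+K-b)+(r+1)C.\label{Q}
\end{align}

\begin{lemma}\label{lem1}
The polynomial $Q$ satisfies $Q(2)=(K+3)T/(2M)$ and
\begin{align}
\frac{Q(\lambda)}{(\lambda+1)(\lambda+r)}=1+\frac{a_1}{\lambda+1}+\frac{a_2}{\lambda+r}.\label{Qa}
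\end{align}
It factors as $Q(\lambda)=(\lambda+\nu_1)(\lambda+\nu_2)$ with $1<\nu_1<r<\nu_2<K-1$. On the line $\operatorname{Re}\lambda=\frac12$,
\begin{align}
|Q(\lambda)|^2=|\lambda+1|^2|1+b-\lambda|^2+Q(-1)Q(2).\label{spec}
\end{align}
Moreover, $m=(r+2)C/Q(2)$ and $\beta=r^2C^2/[Q(-1)Q(2)]$ satisfy $\alpha m\beta=U(r)$.
\end{lemma}

\begin{proof}
Substitution in \eqref{Q} gives
\begin{align*}
Q(2)&=K+3+\tfrac12(r+2)C=(K+3)T/(2M),\\
Q(-1)&=(2r+1)C-2K=K(K-2r-1)/M=(r-1)a_1,\\
Q(-r)&=(r+1)\left[\tfrac12(r+2)C-K+r-1\right]\\
&=-(r+1)(K-2r-1)[(r-2)K+4r-4]/(2M)=-(r-1)a_2.
\end{align*}
Since $Q$ is monic, the last two values prove \eqref{Qa}. Their signs give $1<\nu_1<r<\nu_2$, and $\nu_1+\nu_2=K-b$ gives $\nu_2<K-1$.

If $\operatorname{Re}\lambda=\frac12$ and $\nu$ is real, then $\bar\lambda=1-\lambda$ and $|\lambda+\nu|^2=|\lambda|^2+\nu(\nu+1)$. From $\nu_1\nu_2=(r+1)C-1-K+b$ we find
\[
\nu_1(\nu_1+1)+\nu_2(\nu_2+1)-2-b(b+1)=K(K+3)-CM=0.
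\]
Thus the polynomial $Q(\lambda)Q(1-\lambda)-(\lambda+1)(2-\lambda)(\lambda+b)(1+b-\lambda)$ is constant on the line, and hence everywhere. Its value at $\lambda=-1$ yields \eqref{spec}. Finally, $m=2(r+2)K/T$ and $\beta=\kappa r^2K(K+3)/[(r-1)T]$, so $\alpha m\beta=U(r)$.
\end{proof}

\section{The proposed algorithm and cost analysis}

For $i=1,2$, let
\[
c_i=\frac{C(r-\nu_i)}{(1+\nu_i)Q'(-\nu_i)},\qquad\gamma_i=\frac AC\,c_i(\nu_i-1)(1+b+\nu_i).
\]
These numbers are positive by Lemma~\ref{lem1}. Because $Q(1)=(r+1)C$, they are the coefficients in the partial fractions
\begin{align}
\frac{C(\lambda+r)}{(1-\lambda)Q(\lambda)}&=\frac1{1-\lambda}+\sum_i\frac{c_i}{\lambda+\nu_i},\label{pf1}\\
\frac{A(\lambda+r)(\lambda+1)(1+b-\lambda)}{(1-\lambda)Q(\lambda)}&=A+\frac\alpha{1-\lambda}-\sum_i\frac{\gamma_i}{\lambda+\nu_i}.\label{pf2}
\end{align}
Comparing the coefficients of $1/\lambda$ at infinity, and evaluating \eqref{pf1} at $\lambda=2$, we obtain
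\begin{align}
c_1+c_2=1,\qquad\gamma_1+\gamma_2=A(K-2r-1)=\frac2\kappa,\qquad m=\sum_ic_i\frac{\nu_i+1}{\nu_i+2}\ge\frac23.\label{sums}
\end{align}
The algorithm weights past gradients by the kernel
\[
\psi(s)=\sum_i\gamma_i\left(\frac{1-s^{\nu_i}}{\nu_i}+\frac{s^{\nu_i}}r\right).
\]

\noindent{\bf Algorithm 1}:\\
1). Choose $\varepsilon\in(0,1]$ and a minimizer $r$ in \eqref{rho}. Set $t_0=2K/\varepsilon+36K^2/(\kappa\varepsilon^2)$ and $t_k=t_0+k$;\\
2). With $g_j=\nabla f(x_j)$, compute for $k=1,2,\dots$
\begin{align}
y_{k-1}&=x_{k-1}-\frac1\kappa g_{k-1},\qquad z_k=x_0-\frac1{1+\varepsilon}\sum_{j<k}t_j\,\psi(t_j/t_k)\,g_j,\label{alg1}\\
x_k&=\frac{rz_k+t_ky_{k-1}}{r+t_k}.\label{alg2}
\end{align}

\begin{remark}
The point $z_k$ is determined by the three running sums $\sum_jt_jg_j$, $\sum_jt_j^{1+\nu_1}g_j$ and $\sum_jt_j^{1+\nu_2}g_j$. A step therefore takes one gradient and $O(d)$ operations. Neither $N$ nor $f_*$ is needed. For a general weight matrix, use $g_j=R^{-1}\nabla f(x_j)$.
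\end{remark}

The analysis rests on an exact energy identity. Let $S(s)=1$ for $s\le1$ and $S(s)=\sum_ic_is^{-\nu_i-1}$ for $s>1$. This function is continuous and nonincreasing. Given vectors $g_0,\dots,g_n$, define for $t>0$
\[
v(t)=-\sum_{k:\,t_k<t}\sum_i\gamma_i\Big(\frac{t_k}t\Big)^{\nu_i+1}g_k,\qquad X(t)=\int_0^tv,\qquad Y(t)=\sum_{k=0}^nS(t/t_k)g_k.
\]
Carrying out the integration shows that \eqref{alg1}, with $z_0=0$, amounts to
\begin{align}
(1+\varepsilon)z_k=X(t_k)+t_kv(t_k)/r.\label{zX}
\end{align}

\begin{lemma}\label{lem2}
For arbitrary vectors $g_0,\dots,g_n$,
\begin{align}
\sum_{k=0}^n\ip{g_k}{\alpha X(t_k)+At_kv(t_k)}+\frac12\int_0^\infty|v|^2+\frac{\alpha^2}{2\beta}\int_0^\infty|Y|^2=\frac A\kappa\sum_{k=0}^nt_k|g_k|^2.\label{energy}
\end{align}
\end{lemma}

\begin{proof}
First let $g$ be smooth with compact support in $(0,\infty)$, and replace the sums by integrals:
\[
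v(t)=-\sum_i\gamma_i\int_0^t(s/t)^{\nu_i+1}g(s)\,ds,\qquad Y(t)=\int_0^\infty S(t/s)g(s)\,ds.
\]
Put $P(t)=\alpha\int_t^\infty g+At\,g(t)$. The Mellin transform $h\mapsto\int_0^\infty t^{-\lambda}h(t)\,dt$ on $\operatorname{Re}\lambda=\frac12$ preserves $L^2$ norms up to a constant factor. The transforms of $Y$, $P+v$ and $P$ equal that of $t\,g(t)$ multiplied by \eqref{pf1}, \eqref{pf2} and $A(r+1-\lambda)/(1-\lambda)$, respectively. Since $|r+1-\lambda|=|\lambda+r|$ on the line, \eqref{spec} and the definition of $\beta$ give
\[
\int|P|^2=\int|P+v|^2+\frac{\alpha^2}\beta\int|Y|^2.
\]
Expanding the square and integrating by parts, we get
\begin{align}
\int\ip g{\alpha X+Atv}+\frac12\int|v|^2+\frac{\alpha^2}{2\beta}\int|Y|^2=0.\label{smooth}
\end{align}

Now take $g(t)=\sum_k\phi(t-t_k)g_k$, where $\phi$ is a smooth probability density whose support shrinks to $\{0\}$. The corresponding $v$ and $Y$ converge in $L^2$, and $X$ converges locally uniformly, to the functions in the statement. Across the $k$th bump, by \eqref{sums}, the smoothed $v$ equals $v(t_k)-\frac2\kappa\Phi(t-t_k)g_k+o(1)$, where $\Phi$ is the distribution function of $\phi$. Since $\int\phi\Phi=\frac12$, this bump contributes
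\[
\ip{g_k}{\alpha X(t_k)+At_kv(t_k)}-\frac A\kappa t_k|g_k|^2+o(1)
\]
to the first integral in \eqref{smooth}. The limit is \eqref{energy}.
\end{proof}

\begin{theorem}\label{thm1}
For every $f\in\mathcal F_\kappa$, every $x_0$ and every finite $N$, Algorithm 1 satisfies
\begin{align}
J_\infty&\le(1+\varepsilon)\rho(\kappa)J_\infty^*+2t_0[f(x_0)-f_*],\label{up1}\\
J_N&\le[(1+\varepsilon)\rho(\kappa)+2]\,J_N^*+2t_0[f(x_0)-f_*].\label{up2}
\end{align}
\end{theorem}

\begin{proof}
Fix $n\ge1$. Unless indicated otherwise, sums over $k$ run from $0$ to $n$. Write $\Xi=\frac A\kappa\sum_kt_k|g_k|^2$.

\emph{Step 1: objective values.} Let $\varphi_k=f(x_k)-|g_k|^2/(2\kappa)$, so that $\varphi_k\ge f(y_k)\ge0$. Inequality \eqref{coco} with $x=x_{k-1}$ and $y=x_k$ reads
\[
\varphi_k-\varphi_{k-1}\le\ip{g_k}{x_k-y_{k-1}}-|g_k|^2/\kappa.
\]
By \eqref{alg2}, $t_k(x_k-y_{k-1})=r(z_k-x_k)$. Hence
\[
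At_k(\varphi_k-\varphi_{k-1})\le\alpha\ip{g_k}{z_k-x_k}-At_k|g_k|^2/\kappa.
\]
This also holds for $k=0$ if we set $\varphi_{-1}=\varphi_0+|g_0|^2/\kappa\le2f(x_0)$. By summation by parts, the left sides add up to at least $-A\sum_kf(x_k)-2At_0f(x_0)$. Since $\alpha=1+A$ and $A\le1$,
\begin{align}
\sum_kf(x_k)\le2t_0f(x_0)+\alpha\sum_k[f(x_k)-\ip{g_k}{x_k}]+\alpha\sum_k\ip{g_k}{z_k}-\Xi.\label{s1}
\end{align}

\emph{Step 2: comparison with another path.} Let $w:[0,\infty)\to\mathbb R^d$ be absolutely continuous with $w(0)=0$ and $\dot w\in L^2$. Each $\pi_k(t)=-\frac d{dt}S(t/t_k)$ is a probability density on $(t_k,\infty)$. Put $\pi=\sum_k\pi_k$. From $\sum_{t_k<t}t_k^{\nu+1}\le t^{\nu+2}/(\nu+2)+t^{\nu+1}$ and \eqref{sums},
\begin{align}
\pi(t)\le m+K/t_0\le(1+\varepsilon)m,\qquad\int\pi=n+1.\label{pi}
\end{align}
Integrate the inequality $f(x_k)+\ip{g_k}{w(t)-x_k}\le f(w(t))$ against $\pi_k$, sum over $k$ and integrate by parts. There is no boundary term, since $w(t)=O(\sqrt t)$ and $Y(t)=O(t^{-2})$. We obtain
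\begin{align}
\alpha\sum_k[f(x_k)-\ip{g_k}{x_k}]&\le\alpha\int\pi f(w)-\alpha\int\ip Y{\dot w}\nonumber\\
&\le\alpha\int\pi f(w)+\frac{(1+\varepsilon)\beta}2\int|\dot w|^2+\frac{\alpha^2}{2(1+\varepsilon)\beta}\int|Y|^2.\label{s2}
\end{align}

\emph{Step 3: control energy.} Let $\delta_k=x_k-X(t_k)/(1+\varepsilon)$, so that $\delta_0=0$. By \eqref{alg2} and \eqref{zX}, for $1\le k\le n$,
\[
\delta_k-\delta_{k-1}+\frac r{t_k}\delta_k=d_k:=\frac1{1+\varepsilon}\int_{t_{k-1}}^{t_k}[v(t_k)-v(t)]\,dt-\frac{g_{k-1}}\kappa.
\]
We have $2\ip{\delta_k-\delta_{k-1}}{\delta_k}\ge|\delta_k|^2-|\delta_{k-1}|^2$, and $1/t_k$ decreases. So the cross terms in $\sum|d_k|^2$ have a nonnegative sum, and $\sum|\delta_k-\delta_{k-1}|^2\le\sum|d_k|^2$.

On $(t_{k-1},t_k)$ we have $t\ge k$, and therefore $|\dot v(t)|\le\frac{2K}{\kappa k}\sum_{j<k}|g_j|$. Thus $\kappa|d_k|\le|g_{k-1}|+\frac Kk\sum_{j<k}|g_j|$. Hardy's inequality $\sum_{k\ge1}(\frac1k\sum_{j<k}|g_j|)^2\le4\sum_j|g_j|^2$ now gives $\sum|d_k|^2\le(3K/\kappa)^2\sum|g_k|^2$. Since $u_{k-1}=\frac1{1+\varepsilon}\int_{t_{k-1}}^{t_k}v+\delta_k-\delta_{k-1}$,
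\begin{align}
\frac12\sum_{k=0}^{n-1}|u_k|^2&\le\frac1{2(1+\varepsilon)}\int|v|^2+\frac{1+\varepsilon}{2\varepsilon}\,\frac{9K^2}{\kappa^2}\sum_k|g_k|^2\nonumber\\
&\le\frac1{2(1+\varepsilon)}\int|v|^2+\frac\varepsilon{1+\varepsilon}\,\Xi.\label{s3}
\end{align}
The last line uses $A\ge\frac12$ and $t_k\ge36K^2/(\kappa\varepsilon^2)$.

\emph{Step 4: summation.} Add \eqref{s1}, \eqref{s2} and \eqref{s3}. By \eqref{zX} and Lemma~\ref{lem2}, the terms containing $z_k$, $v$ and $Y$ add up to $\Xi/(1+\varepsilon)$. All multiples of $\Xi$ then cancel, and
\begin{align}
J_{n-1}\le2t_0f(x_0)+\alpha\int\pi f(w)+\frac{(1+\varepsilon)\beta}2\int|\dot w|^2.\label{master}
\end{align}
Let $w_0=0,w_1,\dots$ be any trajectory of finite cost, and put $\tau=\sqrt{\beta/(\alpha m)}$. Take for $w$ the piecewise linear path with $w(j\tau)=w_j$. Then $\int f(w)\le\tau\sum_jf(w_j)$ by convexity, and $\int|\dot w|^2=\tau^{-1}\sum_j|w_{j+1}-w_j|^2$. Lemma~\ref{lem1} gives $\alpha m\tau=\beta/\tau=\rho(\kappa)$. Using \eqref{pi} in \eqref{master} and letting $n\to\infty$ proves \eqref{up1}.

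For \eqref{up2}, take $n=N+1$ and an optimal trajectory $w_0,\dots,w_n$ of \eqref{ocp}, and hold $w$ at $w_n$ after time $n\tau$. The value $f(w_n)$ is the smallest along this trajectory, since otherwise stopping at the best point would lower the cost. By \eqref{pi}, the times $t>n\tau$ therefore contribute at most $\alpha(n+1)f(w_n)\le2J_N^*$ to \eqref{master}. The earlier times are treated as before.
\end{proof}

\section{Optimality of the proposed algorithm}

We now show that no explicit method improves on $\rho(\kappa)$. The hard function is built from the coefficients $a_1,a_2$ of \eqref{Qa}, and the progress of the method is summarized by a vector $\zeta\in\mathbb R^2$. Let $\mu_1=1$ and $\mu_2=r$, and define
\begin{gather*}
a=(a_1,a_2)^\top,\qquad\tilde a_i=(\mu_i+2)a_i,\qquad\Lambda=\operatorname{diag}(\mu_i+1),\qquad\Gamma_{ij}=\frac1{\mu_i+\mu_j+1},\\
p_i^*=Aa_i\frac{\mu_i+1+r}{\mu_i+1},\qquad\zeta^*=\Lambda^{-1}\Gamma p^*,\qquad G=\tfrac12p^{*\top}\Gamma p^*,\qquad E=\frac1\kappa+\tilde a^\top\zeta^*,\\
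\omega=E/C,\qquad c_*=2\alpha E/3.
\end{gather*}
Evaluating \eqref{Qa} at $\lambda=1$ and $\lambda=2$ gives
\begin{align}
E=2\omega\Big(1+\sum_i\frac{a_i}{\mu_i+1}\Big),\qquad B:=1+\sum_i\frac{a_i}{\mu_i+2}=\frac{(K+3)T}{6(r+2)M}.\label{EB}
\end{align}

\begin{lemma}\label{lem3}
There is an $r\in(2,3)$ for which
\begin{align}
\alpha E=3(G+A/\kappa).\label{bal}
\end{align}
For this $r$, $c_*=\sqrt{U(r)}\,\sqrt{8\omega^3B/3}$.
\end{lemma}

\begin{proof}
The entries of $p^*$ are $Ae(r+2)K$ and $Ae(2r+1)[(r-2)K+4r-4]$. Multiplying out,
\[
\Gamma p^*=e\Big(\frac{(7r+2)K+12(2r+1)}{3(r+2)},\ K+4\Big)^{\!\top},\qquad G=e^2\Big[\frac{(3r+2)K^2}3+4(2r+1)(K+2)\Big].
\]
The difference $\mathcal D(r)=3(G+A/\kappa)/\alpha-E$ is continuous in $r$. Since $2G=p^{*\top}\Lambda\zeta^*$,
\[
\mathcal D(r)=\frac{3-r}{r\kappa}+\sum_ia_i\zeta_i^*\Big[\frac{3(\mu_i+1+r)}{2r}-\mu_i-2\Big].
\]
At $r=3$ the brackets equal $-\mu_i/2$, so $\mathcal D(3)<0$. At $r=2$ we have $M=2K+10$, $a_2=12e$ and $e=(K-5)/(2M)<1$, so $\mathcal D(2)=e(K+5)-e^2(K+4)>0$. Thus \eqref{bal} has a root in $(2,3)$.

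By the two expressions for $e$,
\begin{align*}
G+\frac A\kappa&=\frac{Ae}{2M}\Big\{(K-2r-1)\Big[\frac{(3r+2)K^2}3+4(2r+1)(K+2)\Big]+2M^2\Big\}\\
&=\frac{Ae}{2M}\cdot\frac{K(K+3)T}3=\frac{AeCT}6.
\end{align*}
Hence \eqref{bal} gives $\omega=eT/(2r)$. Together with \eqref{EB}, this yields $3c_*^2/(8\omega^3B)=\alpha^2C^2/(6\omega B)=U(r)$.
\end{proof}

We use this value of $r$ until the end of the proof of Theorem~\ref{thm2}. Inequalities between vectors are meant entrywise. Put
\[
\chi=\frac1{3(r+2)},\qquad p(\theta)=p^*+\chi\Big(\frac1\theta-1\Big)\tilde a\quad(\theta>0).
\]
The ratios $\chi\tilde a_i/p_i^*$ equal $2(r-1)/(r+2)^2$ and $(r^2-1)/(6r+3)$. Consequently
\begin{align}
\chi\tilde a\le\tfrac25p^*,\qquad p(\theta)\ge\chi\tilde a/\theta>0.\label{ppos}
\end{align}
The next lemma is the Hamilton--Jacobi inequality mentioned in the introduction.

\begin{lemma}\label{lem4}
If $\zeta\ge0$, $\theta>0$ and $\theta^2=\kappa(E-\tilde a^\top\zeta)$, then $p=p(\theta)$ satisfies
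\begin{align}
\theta\Big(E-a^\top\zeta-\tfrac12p^\top\Gamma p\Big)+p^\top\Lambda\zeta\ge c_*.\label{hj}
\end{align}
If $\varepsilon>0$ is small enough, then $p(\varepsilon)^\top\Lambda\zeta\ge c_*$ for all $\zeta\ge0$ with $\kappa(E-\tilde a^\top\zeta)\le\varepsilon^2$.
\end{lemma}

\begin{proof}
Let $l=E-a^\top\zeta$, $D=\chi\tilde a^\top\Lambda\zeta$ and $H=\frac12\chi^2\tilde a^\top\Gamma\tilde a$. Let $l^*$ and $D^*$ be the values of $l$ and $D$ at $\zeta^*$, where $\theta=1$. Comparing the coefficients of $\zeta_1$ and $\zeta_2$ gives
\begin{align*}
p^{*\top}\Lambda\zeta&=A\tilde a^\top\zeta+a^\top\zeta=\alpha E-A\theta^2/\kappa-l,\\
D&=\chi(r+4)\tilde a^\top\zeta-a^\top\zeta=\chi(r+4)(E-\theta^2/\kappa)-E+l.
\end{align*}
The first identity at $\zeta^*$, combined with \eqref{bal}, gives $l^*=G+2A/\kappa$. The second then gives
\[
l=G+2A/\kappa+D-D^*+\chi(r+4)(\theta^2-1)/\kappa.
\]
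We also have $c_*=\alpha E-G-A/\kappa$ and $\frac12p^\top\Gamma p=G+(\frac1\theta-1)D^*+(\frac1\theta-1)^2H$. Therefore the left side of \eqref{hj}, minus $c_*$, equals
\begin{align}
&(\theta-1)(l-G+D^*)-\frac A\kappa(\theta^2-1)+\frac{1-\theta}\theta D-\frac{(1-\theta)^2}\theta H\nonumber\\
&\qquad=\frac{(1-\theta)^2}\theta\Big[D-H+\frac{\chi(r+4)(\theta^2+\theta)-A\theta}\kappa\Big].\label{br}
\end{align}
Since $\zeta\ge0$, we have $D\ge2\chi(E-\theta^2/\kappa)$. Furthermore $A-\chi(r+4)\le1/r$, which is equivalent to $(r-2)(r^2+5r+3)\ge0$. So the bracket in \eqref{br} is at least
\[
2\chi E-H+\frac1\kappa\Big(\frac{\theta^2}3-\frac\theta r\Big)\ge2\chi E-H-\frac3{8r\kappa}.
\]
By \eqref{bal}, $\chi\ge\frac1{15}$ and $\alpha\le2$, we have $2\chi E\ge\frac15G+\frac2{5r\kappa}$. By \eqref{ppos} and the positivity of the entries of $\Gamma$, we have $H\le\frac4{25}G$. The bracket is thus positive, which proves \eqref{hj}.

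For the last claim, \eqref{ppos} gives $p(\varepsilon)^\top\Lambda\zeta\ge(2\chi/\varepsilon)(E-\varepsilon^2/\kappa)$, and this tends to infinity as $\varepsilon\to0$.
\end{proof}

\begin{theorem}\label{thm2}
Let $0<\varrho<\rho(\kappa)$ and $c>0$. For every explicit method there are a dimension $d$, a function $f\in\mathcal F_\kappa$ with minimum value $0$, and a finite $N$ such that
\[
J_N>\varrho J_\infty^*+cf(x_0).
\]
\end{theorem}

\begin{proof}
Fix $\varepsilon\in(0,1)$ so small that Lemma~\ref{lem4} applies and $(1+\varepsilon)\varrho<\rho(\kappa)$. Let $\sigma_0$ be large. The constants in $O(\cdot)$ depend only on $\kappa$ and $\varepsilon$, and $o(1)$ refers to $\sigma_0\to\infty$.

\emph{Step 1: construction.} We choose, one after another, clock readings $\sigma_0\le s_0<\sigma_1\le s_1<\cdots$ and affine functions on $L^2(0,\infty)$ of the form
\begin{align}
\ell_k(\xi)=\frac E{s_k}-\ip{q_k}\xi,\qquad q_k(\tau)=\frac{\mathbf 1_{(s_k,\sigma_{k+1})}(\tau)}{s_k\Delta_k}+\sum_i\frac{a_i\tau^{\mu_i}}{s_k^{\mu_i+2}}\mathbf 1_{(0,s_k)}(\tau),\label{piece}
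\end{align}
where $\Delta_k=\sigma_{k+1}-s_k$. The span of the $q_k$ is embedded isometrically in $\mathbb R^d$ as it grows. When $q_k$ is created, its component orthogonal to $q_0,\dots,q_{k-1}$ is placed orthogonally to $x_0,\dots,x_k$. Then $\ell_k$ is also an affine function on $\mathbb R^d$. The projection $\xi_k$ of $x_k$ onto the final span lies in $\operatorname{span}\{q_0,\dots,q_{k-1}\}$. In particular, $\xi_k$ is known before $q_k$ is chosen, it vanishes outside $(0,\sigma_k)$, and $\|\xi_{k+1}-\xi_k\|\le|u_k|$.

Once the method has produced $x_k$, define $\zeta_k(s)\in\mathbb R^2$ by
\[
\zeta_{k,i}(s)=s^{-\mu_i-1}\sum_{j<k}\int\tau^{\mu_i}|\xi_{j+1}(\tau)-\xi_j(\tau)|\,d\tau.
\]
This quantity is nonnegative and nonincreasing in $s$, and it is at least $s^{-\mu_i-1}\int\tau^{\mu_i}\xi_k\,d\tau$. Let $s_k$ be the least $s\ge\sigma_k$ with $\kappa(E-\tilde a^\top\zeta_k(s))\ge\varepsilon^2$. It exists because $\kappa E>1$. If $s_k\ge\sigma_0^2$, stop and set $n=k$. Otherwise put
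\[
\bar\zeta_k=\zeta_k(s_k),\qquad\theta_k=\sqrt{\kappa(E-\tilde a^\top\bar\zeta_k)},\qquad\Delta_k=\frac{1+\varepsilon}{\theta_k},\qquad\sigma_{k+1}=s_k+\Delta_k,
\]
and show the method, near $x_k$, the function
\begin{align}
f_k(x)=\min_y\Big\{h_k(y)+\frac\kappa2|x-y|^2\Big\},\qquad h_k=\max\{0,\ell_0,\dots,\ell_k\}.\label{env}
\end{align}
We have $\bar\zeta_k=O(1)$ and $(\kappa E)^{-1/2}\le\Delta_k\le2/\varepsilon$. Hence $n$ is at most $\bar n=\lceil\sigma_0^2\sqrt{\kappa E}\rceil$, and $d=2\bar n+2$ leaves room for all the directions. The hard function is $f=f_{n-1}$. As a Moreau envelope it is convex with a $\kappa$-Lipschitz gradient, and $0\le f\le h_{n-1}$.

\emph{Step 2: consistency.} We show that $f=f_k$ near $x_k$ for each $k<n$, so that the method does generate $x_0,\dots,x_n$ on $f$.

The minimizer in \eqref{env} at $x=x_k$ is $y=x_k+\kappa^{-1}\sum_{j\le k}\lambda_jq_j$, with $\lambda_j\ge0$ and $\sum_j\lambda_j\le1$. Its projection $\hat y=\xi_k+\kappa^{-1}\sum_{j\le k}\lambda_jq_j$ vanishes beyond $\sigma_{k+1}$ and equals $\lambda_k/(\kappa s_k\Delta_k)$ on $(s_k,\sigma_{k+1})$. Define
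\[
F(s)=\frac Es-\sum_ia_is^{-\mu_i-2}\int\tau^{\mu_i}\hat y(\tau)\,d\tau.
\]
Then \eqref{piece} gives
\[
\ell_k(y)\ge F(s_k)-\frac1{\kappa s_k^2\Delta_k},\qquad\ell_j(y)=F(s_j)\quad(j>k).
\]
For $j\le k$ we have $\int\tau^{\mu_i}q_j\,d\tau=O(s_j^{\mu_i-1})=O(s_k^{\mu_i-1})$. Thus, for all $s\ge s_k$,
\[
-s^2F'(s)\ge E-\tilde a^\top\bar\zeta_k-O(s_k^{-2})=\theta_k^2/\kappa-O(s_k^{-2})>0.
\]
Integrate from $s_k$ to $s_j\ge\sigma_{k+1}$ and use $\theta_k\Delta_k=1+\varepsilon$. For large $\sigma_0$ and every $j>k$, this gives
\begin{align}
\ell_k(y)-\ell_j(y)\ge\frac{(1+\varepsilon)^2-1-O(1/\sigma_0)}{\kappa s_k^2\Delta_k}>0.\label{margin}
\end{align}
So $h_{n-1}=h_k$ near $y$, while $h_{n-1}\ge h_k$ everywhere. The minimizer in \eqref{env} depends continuously on $x$, and the claim follows.

\emph{Step 3: cost of the method.} Keeping only $\ell_k$ in \eqref{env}, we get
\begin{align}
f(x_k)\ge\ell_k(\xi_k)-\frac{\|q_k\|^2}{2\kappa}\ge\frac{E-a^\top\bar\zeta_k}{s_k}-O(s_k^{-2}).\label{val}
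\end{align}
With $\vartheta(z)=\max\{\kappa(E-z),\varepsilon^2\}^{1/2}$, define the storage function
\[
W(\zeta)=p^{*\top}\zeta+\chi\int_0^{\tilde a^\top\zeta}\Big(\frac1{\vartheta(z)}-1\Big)dz,\qquad\zeta\ge0.
\]
Its gradient is $p(\vartheta(\tilde a^\top\zeta))$, which is bounded, Lipschitz and, by \eqref{ppos}, positive. In particular $W\ge W(0)=0$.

First consider the passage from $\sigma_k$ to $s_k$, for $0\le k\le n$. On this interval $\kappa(E-\tilde a^\top\zeta_k(s))\le\varepsilon^2$ unless the interval is trivial. By Lemma~\ref{lem4}, $s\frac d{ds}W(\zeta_k(s))=-p(\varepsilon)^\top\Lambda\zeta_k(s)\le-c_*$. Hence
\begin{align}
0\ge W(\zeta_k(s_k))-W(\zeta_k(\sigma_k))+c_*\ln(s_k/\sigma_k).\label{skip}
\end{align}

Next consider the passage from $s_k$ to $\sigma_{k+1}$, for $k<n$. We have
\[
\zeta_{k+1}(\sigma_{k+1})-\bar\zeta_k=-\frac{\Delta_k}{s_k}\Lambda\bar\zeta_k+\eta+O(s_k^{-2}),\qquad\eta_i=\sigma_{k+1}^{-\mu_i-1}\int_0^{\sigma_{k+1}}\tau^{\mu_i}|\xi_{k+1}-\xi_k|\,d\tau.
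\]
Let $p=p(\theta_k)=\nabla W(\bar\zeta_k)$. The Cauchy--Schwarz inequality gives $|\eta|^2=O(|u_k|^2/s_k)$ and
\[
p^\top\eta\le\Big(\frac{p^\top\Gamma p}{\sigma_{k+1}}\Big)^{1/2}|u_k|\le\frac{p^\top\Gamma p}{2s_k}+\frac{|u_k|^2}2.
\]
Expand $W$ to first order at $\bar\zeta_k$, and apply \eqref{val}, \eqref{hj} and $\Delta_k\ge1/\theta_k$. This yields
\begin{align}
&f(x_k)+[1+O(1/\sigma_0)]\frac{|u_k|^2}2-W(\zeta_{k+1}(\sigma_{k+1}))+W(\bar\zeta_k)\nonumber\\
&\qquad\ge\frac1{s_k}\Big[E-a^\top\bar\zeta_k-\tfrac12p^\top\Gamma p+\Delta_kp^\top\Lambda\bar\zeta_k\Big]-O(s_k^{-2})\nonumber\\
&\qquad\ge\frac{c_*}{\theta_ks_k}-O(s_k^{-2})\ge\Big[\frac{c_*}{1+\varepsilon}-O(1/\sigma_0)\Big]\ln\frac{\sigma_{k+1}}{s_k}.\label{step}
\end{align}
When \eqref{skip} and \eqref{step} are summed, the values of $W$ and the logarithms telescope. Since $\zeta_0=0$, $W\ge0$ and $s_n/\sigma_0\ge\sigma_0$,
\begin{align}
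J_{n-1}\ge\Big[\frac{c_*}{1+\varepsilon}-o(1)\Big]\ln\sigma_0.\label{algcost}
\end{align}

\emph{Step 4: optimal cost.} Consider the path in $L^2(0,\infty)$ given by
\[
w_t(\tau)=\omega(2-\tau/t)\quad(\tau\le t),\qquad w_t(\tau)=\omega t/\tau\quad(\tau>t).
\]
It satisfies $\|w_t\|^2=O(t)$ and $\|\partial_tw_t\|^2=4\omega^2/(3t)$. We have $w_t(\tau)\ge\omega(2-\tau/t)$ for all $\tau$, and $q_k\ge0$. So \eqref{piece} and \eqref{EB} give
\[
\ell_k(w_t)\le\frac\omega t\Big(B+\frac{\Delta_k}{2s_k}\Big)\le\frac{\omega(B+o(1))}t\qquad(k<n).
\]
Follow $w_t$ for $\sigma_0\le t\le\sigma_0^2$. During $[0,\sigma_0]$, move linearly from $0$ to $w_{\sigma_0}$. During $[\sigma_0^2,2\sigma_0^2]$, move linearly to $3\omega\mathbf 1_{(0,2\sigma_0^2)}$, where every $\ell_k$ is negative, and then stay there. On these two segments $h_{n-1}$ is $O(\sigma_0^{-1})$ and $O(\sigma_0^{-2})$, respectively, and the integral of the squared speed is $O(1)$.

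Projection onto the span of the $q_k$ preserves every $\ell_k$ and does not increase the speed. Sample the projected path at the multiples of $\bar t=\sqrt{3B/(2\omega)}$. The result is a trajectory of \eqref{sys} that ends at a zero of $f$, and it shows that
\begin{align}
J_\infty^*\le\Big[\frac{\omega B}{\bar t}+\frac{2\omega^2\bar t}3+o(1)\Big]\ln\sigma_0=\Big[\sqrt{8\omega^3B/3}+o(1)\Big]\ln\sigma_0.\label{optcost}
\end{align}
By Lemma~\ref{lem3}, the quotient of the right sides of \eqref{algcost} and \eqref{optcost} tends to $\sqrt{U(r)}/(1+\varepsilon)\ge\rho(\kappa)/(1+\varepsilon)>\varrho$. Also $f(x_0)\le E/\sigma_0\to0$. The theorem follows with $N=n-1$ once $\sigma_0$ is large.
\end{proof}

\begin{remark}
The margin in \eqref{margin} and the norms $\|q_k\|$ are controlled by $\kappa$, $\varepsilon$ and $\sigma_0$ alone. The construction therefore still works if every $f_k$ is convolved with one symmetric mollifier of sufficiently small radius, and the hard function is then infinitely differentiable. So Theorem~\ref{thm2} covers Newton-type methods, including those of \cite{zw,wxgz}.
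\end{remark}

\begin{theorem}\label{thm3}
For every $\kappa>0$, the optimal competitive ratio on $\mathcal F_\kappa$ equals $\rho(\kappa)$. Moreover, let $\bar\rho(\kappa)$ be the infimum of the numbers $\varrho$ for which a single explicit method guarantees $J_N\le\varrho J_N^*$ for all $d$, $f\in\mathcal F_\kappa$, $x_0$ and $N\le\infty$. Then $\bar\rho(\kappa)=O(\sqrt{1+\kappa})$ for all $\kappa>0$, and
\[
\bar\rho(\kappa)\sim\rho(\kappa)\sim\sqrt{3\kappa}\qquad(\kappa\to\infty).
\]
\end{theorem}

\begin{proof}
The first assertion combines \eqref{up1} with Theorem~\ref{thm2}, and it implies $\bar\rho\ge\rho$. As $\kappa\to\infty$, $U(r)/\kappa$ tends uniformly on $[2,3]$ to $4r^3/[9(r-1)^2]$, whose minimum is $3$. For $\kappa\ge1$ we have $K\le11$, so $t_0=O(\varepsilon^{-2})$ with an absolute constant. Since $f(x_0)-f_*\le J_N^*$, Theorem~\ref{thm1} with $\varepsilon=\kappa^{-1/6}$ gives $\bar\rho(\kappa)\le\rho(\kappa)+O(\kappa^{1/3})$. For $\kappa<1$, use $\mathcal F_\kappa\subset\mathcal F_1$.
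\end{proof}

\begin{remark}
At the other extreme, $\kappa\to0$, the function $U(r)$ tends to $2+\frac{2(r-2)^2(2r+1)(r+1)}{(r-1)(3r+2)^2}$, so $\rho(\kappa)\to\sqrt2$. Numerical evaluation of \eqref{rho} gives $\rho\approx1.52$, $2.25$ and $5.67$ at $\kappa=0.1$, $1$ and $10$. These values are within one percent of $\sqrt{2+3\kappa}$.
\end{remark}

\begin{remark}
It was observed in \cite{zw} that a smaller control weight makes the optimal trajectory converge faster. Theorem~\ref{thm3} shows where this benefit ends for explicit methods. Once the weight falls below the curvature bound of $f$, any further reduction widens their worst-case gap to the optimal cost in proportion to $\sqrt\kappa$.
\end{remark}

\section{Conclusion}

We have determined the exact price of replacing the implicit optimal control law by a deterministic explicit method on smooth convex functions, uniformly in the dimension and for every control weight. The price is $\rho(\kappa)$ in \eqref{rho}. An accelerated algorithm with one gradient per step comes arbitrarily close to it, and neither Hessian matrices nor knowledge of the minimum value can lower it. The exact formula concerns the infinite horizon and allows the additive term in \eqref{comp}. Without that term, and over all horizons at once, we have obtained the sharp constant only as $\kappa\to\infty$. Its value at a fixed $\kappa$ remains open, as does the effect of randomization.

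\end{document}
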